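# Space Complexity of Approximate Models in Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Culberson showed that, above a certain density, exact factorizations and exact Bayesian networks for a random additive function need exponential space. We extend their theorem to the optimal density and to approximate models. With $m$ local functions of order $k$ on $n$ variables, and $m/n$ any constant above $1/(k(k-1))$, every factorized model of size at most $e^{\delta n}$ is at total variation distance at least $1-e^{-\delta n}$ from the Boltzmann distribution. This covers mixtures, sum-product circuits and tree tensor networks. Approximate Bayesian networks can be much smaller. Under weak selection we bound their size above and below by functions of the form $2^{n^\gamma}$, with asymptotically matching exponents. For order two we prove a lower bound of this form at every selection strength.

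**Keywords**

Estimation of distribution algorithms, space complexity, additive fitness functions, approximate factorization, Bayesian networks, random hypergraphs.

## 1 Introduction

An *Estimation of Distribution Algorithm* (EDA) searches for good solutions by storing a probability distribution, sampling from it, and revising it (Mühlenbein et al., 1999; Larrañaga and Lozano, 2001). The *factorized distribution algorithm* (FDA) stores a product of marginals, and a *Bayesian network-based algorithm* (BNA) stores conditional probability tables. The size of these objects limits the problems that such algorithms can handle.

Gao and Culberson (2005, Theorems 4.4 and 4.6) studied sums of $m$ random local functions, each depending on $k$ of $n$ variables. They proved that the interaction graph has linear treewidth, so that exact models of both kinds take space $2^{\Omega(n)}$, provided that

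$$\frac mn>\frac{\ln 2}{k\ln 3-\ln(1+2^k)}. \tag{1}$$

They expressly left aside approximate factorizations and learned approximate networks, which are the models used in practice.

Later work sharpened the treewidth bound for $k=2$. Gao (2012) lowered the required density, and Lee et al. (2012) reached the optimal value $1/2$. Further proofs and the behavior near the threshold are in (Perarnau and Serra, 2014; Do et al., 2022). These results bound the size of exact models only.

Lower bounds for approximation by probabilistic circuits are known for specially constructed distributions (Martens and Medabalimi, 2014; Leland and Choi, 2025). The closest in method to our first result is that of Le (2026), who obtains total variation bounds for noisy-loop models from disjoint short cycles crossing every balanced cut. For random instances, de Colnet et al. (2026) locate the thresholds for exact compilation of 2-CNF formulas into decision diagrams.

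Here we treat approximate models of the Boltzmann distribution $P\propto e^{\beta f}$ of a random additive function. Put $\lambda=k(k-1)m/n$. For fitness values drawn from a distribution without atoms, we prove the following.

1. For every $\lambda>1$ and $\beta>0$, a factorized model needs exponential size even to have overlap $e^{-\delta n}$ with $P$ (Theorem 4.2). For $\lambda<1$, linear size suffices for an exact model. Condition (1) requires $\lambda>1.7(k-1)$.

2. For every $\lambda>1$ and small $\beta$, the least in-degree of a Bayesian network approximating $P$ is $n^\gamma$, where $\gamma\sim\ln\lambda/(2\ln(1/\beta))$ as $\beta\to0$ (Theorems 4.3 and 4.4). Thus FDA and BNA, whose exact space complexities are equal, separate once errors are allowed.

3. For $k=2$ and fitness values with a bounded density, in-degree $n^{\Omega(1)}$ is necessary for every $\lambda>1$ and every $\beta>0$ (Theorem 4.5).

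Section 2 fixes the target distribution and the measure of accuracy. Section 3 establishes the structure of the random instances and describes the models. Section 4 contains the space bounds, and Section 5 lists what remains open.

## 2 Estimation of Distribution Algorithms

Let $V=\{1,\dots,n\}$ index the variables, and let $f:\{0,1\}^V\to\mathbb R$ be the fitness function. Boltzmann selection reweights the current distribution by an exponential of $f$. An ideal EDA that starts from the uniform distribution therefore passes through the distributions

$$P(x)=\frac{e^{\beta f(x)}}{\sum_y e^{\beta f(y)}}, \tag{2}$$

with the selection strength $\beta$ growing from zero (Mühlenbein et al., 1999). Gao and Culberson use the case $\beta=1$ to motivate their complexity measures.

An actual algorithm stores a model $Q$ in place of $P$. We measure its accuracy by the *overlap*

$$\operatorname{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\},$$

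which is one minus the total variation distance. Our lower bounds allow the structure and parameters of $Q$ to depend on $f$ in any way, so they apply to every learning procedure.

## 3 Additive Functions, Interaction Graphs, and Approximate Models

Subsection 3.1 collects standard properties of the random instances. Subsection 3.2 proves the facts about cuts and orderings behind the lower bounds. Subsection 3.3 defines the models.

### 3.1 The Random Model for Additive Functions

**Definition 3.1.** *In the pure random model $\mathcal F(n,m,k)$ we have $f=\sum_{e\in\mathcal C}f_e$, where $\mathcal C$ is a uniformly random collection of $m$ distinct $k$-subsets of $V$. The function $f_e$ depends on the variables in $e$. All $m2^k$ local fitness values are independent, with a common distribution $\nu$ on $[0,1]$.*

Throughout, $k\ge2$, $\lambda>0$, $\beta>0$ and $\nu$ are fixed, and $m=\lfloor\lambda n/(k(k-1))\rfloor$. We assume that $\nu$ has no atoms. Some assumption is needed, since constant local functions make $P$ uniform. We write *whp* for "with probability tending to 1". In probability estimates we draw the $m$ subsets independently. This is permissible because they are then distinct with probability bounded away from zero.

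We call the variables *vertices* and the members of $\mathcal C$ *hyperedges*. The degree $\deg v$ is the number of hyperedges containing $v$. Two vertices are adjacent in the *interaction graph* if they share a hyperedge, and distances and balls refer to this graph.

Paths and cycles are taken in the bipartite vertex–hyperedge incidence graph. A path $v_0,e_1,v_1,\dots,e_\ell,v_\ell$ has *length* $\ell$ and *interior vertices* $v_1,\dots,v_{\ell-1}$. The members of $e_t\setminus\{v_{t-1},v_t\}$ are its *side vertices*. The *$s$-neighborhood* of $v$ is the part of the incidence graph within $2s$ steps of $v$. Finally, for $X\subseteq V$ let

$$w(X)=\sum_{e\in\mathcal C}\max\{|e\cap X|-1,0\}.$$

**Lemma 3.1.** *Let $\lambda>1$. There are $\rho,\epsilon_0,\kappa>0$ such that $R=\lfloor\rho\ln n\rfloor$ satisfies $(\lambda+1)^R\le n^{1/3}$ and the following hold whp.*

*(a) The maximum degree is $o(\ln n)$, and $\sum_v(\deg v)^2=O(n)$. Only $o(n)$ hyperedges share two vertices with another hyperedge.*

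*(b) Every $4R$-neighborhood has at most one cycle. All but $\sqrt n$ vertices are* acyclic, *meaning that their $4R$-neighborhood has no cycle.*

*(c) For any fixed $C$ and all $s\le C\ln n$, every vertex starts at most $\lambda^sn^{o(1)}$ paths of length $s$.*

*(d) For any fixed $\epsilon>0$ there is $\delta>0$ such that $w(X)\le(1+\epsilon)|X|$ whenever $|X|\le\delta n$.*

*(e) Some set $X$ has $w(X)\ge|X|+\epsilon_0n$.*

*(f) If $k=2$, at least $2\kappa|A|$ edges leave every connected set $A$ with $\ln^2n\le|A|\le\sqrt n$.*

*Proof.* (a) The degree statements follow from the binomial tail bound and Chebyshev's inequality. The expected number of pairs of hyperedges sharing two vertices is $O(1)$.

(b) A connected bipartite graph with $t$ nodes and $t-1+g$ edges has at most $C^tn^{1-g}$ expected copies in the incidence graph. Suppose the $4R$-neighborhood of $v$ contains $g\in\{1,2\}$ independent cycles. Breadth-first search then gives such a subgraph rooted at $v$, with $t=O(R)$ and one of $R^{O(1)}$ shapes. For small $\rho$, the expected number of such $v$ is at most $n^{1-g+1/4}$. Apply Markov's inequality.

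(c) Expose the spheres $S_0,S_1,\dots$ around a vertex in turn. While at most $\sqrt n$ vertices have been seen, the number of new hyperedges meeting $S_t$ is dominated by $\operatorname{Bin}(m,k|S_t|/(n-\sqrt n))$. For fixed $\epsilon\in(0,1)$, Chernoff's bound gives

$$|S_{t+1}|\le(\lambda+\epsilon)|S_t|+C_\epsilon\ln n$$

except with probability $n^{-3}$. Hence all balls of radius $s\le R$ have at most $\lambda^sn^{o(1)}$ vertices. By (b), at most two paths of length at most $R$ join any two vertices. This proves the claim for $s\le R$. A longer path splits into a bounded number of such pieces.

(d) Fix $X$ with $|X|=s=yn$. For a random hyperedge $e$,

$$E\,y^{-\max\{|e\cap X|-1,0\}}\le1+\sum_{j\ge2}\binom kjy^jy^{1-j}\le1+2^ky.$$

So $\Pr\{w(X)\ge(1+\epsilon)s\}\le y^{(1+\epsilon)s}e^{2^kym}$. There are at most $(e/y)^s$ choices of $X$. The total probability is at most $\sum_{1\le s\le\delta n}(C(s/n)^\epsilon)^s$, which is $o(1)$ for small $\delta$.

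(e) Whp the largest component $X$ has $(1-y+o(1))n$ vertices and $(1-y^k+o(1))m$ hyperedges, where $y\in(0,1)$ solves $y=\exp(-\lambda(1-y^{k-1})/(k-1))$ (Behrisch et al., 2014). Write $y=e^{-u}$ and $\phi(a)=\int_0^1e^{-aut}dt$. The equation becomes $\lambda\phi(k-1)=1$, and

$$|X|/n\to u\phi(1),\qquad w(X)/n\to u\phi(k)/\phi(k-1).$$

Two strictly decreasing functions of a uniform variable have positive covariance, so $\phi(k)>\phi(1)\phi(k-1)$.

(f) We argue as in (Fountoulakis and Reed, 2008). By Cayley's formula, the expected number of trees on $s$ vertices is at most $n(e\lambda+o(1))^s$. Given such a tree, the number of edges leaving its vertex set is binomial with mean $(\lambda+o(1))s$. It is below $2\kappa s$ with probability at most $\big(e^{-\lambda}(e\lambda/2\kappa)^{2\kappa}+o(1)\big)^s$. Since $\lambda e^{1-\lambda}<1$, the sum over $s\ge\ln^2n$ is $o(1)$ for small $\kappa$. □

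### 3.2 Cuts and Orderings of the Interaction Graph

An approximate model may ignore very weak interactions, so we single out those that are not weak. For distinct $a,b\in e$ and $u\in[0,1]^{k-2}$, put

$$\partial_{ab}f_e(u)=E\,[f_e(1,1,Z)-f_e(1,0,Z)-f_e(0,1,Z)+f_e(0,0,Z)].$$

Here the first two arguments are $x_a,x_b$, and $Z$ has independent Bernoulli coordinates with means $u$.

**Definition 3.2.** *Given $\tau,\Delta>0$, a hyperedge $e$ is* good *if all its vertices have degree at most $\Delta$ and $|\partial_{ab}f_e(u)|\ge\tau$ for all distinct $a,b\in e$ and all $u\in\{0,\frac12,1\}^{k-2}$. A path is good if all its hyperedges are good.*

Each $\partial_{ab}f_e(u)$ is a nontrivial linear combination of independent variables without atoms, so it is almost surely nonzero. Together with Lemma 3.1(a), this shows that whp an arbitrarily large fraction of the hyperedges are good, if $\tau$ is small and $\Delta$ is large.

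A partition $(A,B)$ of $V$ is *$X$-balanced* if each side contains at least a third of $X$. The next proof passes to a minimal dense subset, an idea used for locally sparse graphs by Krivelevich (2018).

**Lemma 3.2.** *Let $\lambda>1$. There are $\tau,\Delta,\delta>0$ such that whp some set $X$ with $|X|\ge\delta n$ has the following property. For every $X$-balanced partition, at least $\delta n$ good hyperedges meet both sides.*

*Proof.* Define $w'$ like $w$, using only good hyperedges. Let $\epsilon=\epsilon_0/3$ and $\Phi(t)=(1+\epsilon)t+\epsilon t^2/n$. Choose $\tau,\Delta$ so that whp $w-w'\le\epsilon n$ on all sets. The set in Lemma 3.1(e) then satisfies $w'(X)\ge\Phi(|X|)$. Take a minimal nonempty $X$ with this property. By Lemma 3.1(d), $|X|=\Omega(n)$.

Split $X$ into nonempty sets $A',B'$. By minimality, the number of good hyperedges meeting both is

$$w'(X)-w'(A')-w'(B')>\Phi(|X|)-\Phi(|A'|)-\Phi(|B'|)=2\epsilon|A'||B'|/n.$$

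This is $\Omega(n)$ for a balanced split. □

For Bayesian networks we need many short good paths that respect a given ordering. We first count good paths without regard to order.

**Lemma 3.3.** *Let $\lambda>1$ and $0<\xi<1$. There are $\tau,\Delta,a_0>0$ such that, for fixed $a\in(0,a_0]$ and $s=\lfloor a\ln n\rfloor$, whp at least $n\lambda^{(1-\xi)s}$ unordered pairs of acyclic vertices are joined by a good path of length $s$.*

*Proof.* The expected number of directed paths of length $s$ whose hyperedges cover $(k-1)s+1$ vertices is $(1+o(1))n\lambda^s$. Fix one. Consider the event that every other hyperedge contains at most one of these vertices, and that each of these vertices lies in at most $\Delta-2$ other hyperedges. By the multinomial formula, its probability is

$$(1+o(1))\Pr\{\operatorname{Poisson}(\lambda/(k-1))\le\Delta-2\}^{(k-1)s+1}.$$

The fitness values are independent of the hypergraph. So for suitable $\tau,\Delta$, the expected number of good directed paths is at least $n\lambda^{(1-\xi/2)s}$.

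Resampling one hyperedge and its values affects only paths that use a hyperedge through one of $2k$ vertices. A vertex lies in at most $\Delta$ good hyperedges, and each of these lies on at most $sk^2(k\Delta)^{s-1}$ good paths. The count therefore changes by at most $n^{1/4}$ if $a_0<\rho$ is small. By the bounded differences inequality, it is whp at least half its mean.

By Lemma 3.1(b,c), only $o(n)$ of these paths have an end that is not acyclic. A pair of acyclic ends accounts for at most two directed paths. □

**Definition 3.3.** *Given an ordering of $V$, a vertex $j$ is an $r$-partner of $i$ if $j$ is earlier than $i$ and they are joined by a good path of length at most $r$ whose interior vertices are later than $i$.*

Apart from goodness, this is the relation that defines strong coloring numbers. Grohe et al. (2018) bound those numbers from below on regular graphs of large girth. We need the exact exponential rate for the random hypergraph, averaged over vertices.

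**Lemma 3.4.** *Let $\lambda>1$ and $0<\epsilon<1$. There are $\tau,\Delta,a_0>0$ such that, for fixed $a\in(0,a_0]$ and $r=\lfloor a\ln n\rfloor$, the following holds whp. Under every ordering, there are at least $n\lambda^{(1-\epsilon)r}$ pairs $(i,j)$ with $i$ acyclic and $j$ an $r$-partner of $i$.*

*Proof.* Choose an integer $L$ with $(2L-3)/(2L+2)>1-\epsilon$. Apply Lemma 3.3 with $\xi=1/(4L+11)$ and $s=\lfloor a\ln n/(2L+2)\rfloor$, taking $a_0<\rho$. Let $\Gamma$ be the graph on the acyclic vertices in which two vertices are joined if a good path of length $s$ connects them.

Put $D_0=\lambda^{(1-\xi)s}/(2\ln n)$, so that $\Gamma$ has at least $2D_0n\ln n$ edges. By Lemma 3.1(c), some $D_+=\lambda^sn^{o(1)}\ge\lambda^s$ bounds the degrees of $\Gamma$, the sizes of balls of radius $s$, and the number of paths of length $s$ through any vertex. Put $\chi=D_+/D_0=\lambda^{\xi s}n^{o(1)}$.

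*Step 1: expanding pieces.* Take a minimal nonempty set $X$ that spans more than $D_0|X|\ln|X|$ edges of $\Gamma$. If $X=A\cup B$ is a partition with $0<|A|\le|B|$, the number of edges between its sides exceeds

$$D_0\Big(|A|\ln\frac{|X|}{|A|}+|B|\ln\frac{|X|}{|B|}\Big)\ge D_0|A|. \tag{3}$$

In particular, $\Gamma[X]$ has minimum degree at least $D_0$, and $|X|\ge D_0$. Remove $X$, and repeat as long as more than $D_0n\ln n$ edges remain. This produces disjoint pieces of total size at least $n/\chi$.

*Step 2: a threshold in each piece.* Fix an ordering and a piece $X$. At time $t$, call the first $t$ vertices of the ordering *dead*. Call an edge of $\Gamma[X]$ dead if one of the vertices $v_0,\dots,v_s$ of its path is dead, and *live* otherwise. One time step kills at most $D_+\le D_0|X|/10$ edges. So we may fix a time at which the number $d$ of dead edges lies between $D_0|X|/10$ and $D_0|X|/5$.

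Repeatedly delete a vertex of $X$ that has fewer than $D_0/2$ live edges to the remaining vertices. While the deleted set $A$ has size at most $|X|/2$, (3) shows that at least $D_0|A|/2$ dead edges join it to $X\setminus A$. This forces $|A|\le2|X|/5$, so the process stops before half of $X$ is deleted.

Let $d'$ count the dead edges with an end in the final set $X\setminus A$. Then $d'\ge D_0|A|/2$, and

$$d\le d'+D_+|A|/2\le2\chi d'.$$

Hence the set $Y$ of vertices in $X\setminus A$ that lie on a dead edge has $|Y|\ge d'/D_+\ge|X|/(20\chi^2)$.

*Step 3: counting walks.* At least $|Y|(D_0/2)^L$ live walks with $L$ steps start in $Y$. Join two such walks at a common last vertex. By Cauchy–Schwarz, at least $|Y|^2(D_0/2)^{2L}/|X|$ live walks with $2L$ steps have both ends in $Y$. Summing over the pieces gives

$$W=\Omega\big(n\lambda^{2Ls}\chi^{-(2L+5)}\big)$$

such walks. Let $\mathcal P$ be the set of their ordered pairs of ends. By Cauchy–Schwarz again, $W^2/|\mathcal P|$ is at most the number of closed walks with $4L$ steps in $\Gamma$.

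Such a closed walk expands to a closed walk with $8Ls$ steps in the incidence graph. It stays in the $4R$-neighborhood of its starting vertex, which is a tree. It therefore traces a subtree with at most $4Ls$ edges. Reveal its $4L$ vertices in turn. Each adds a branch of some $b\ge0$ incidence edges, attached at one of $O(\ln n)$ nodes. By Lemma 3.1(c), there are at most $\lambda^{b/2}n^{o(1)}$ choices for this branch. The values of $b$ sum to at most $4Ls$, so there are at most $n^{1+o(1)}\lambda^{2Ls}$ closed walks. Consequently,

$$|\mathcal P|\ge n^{1-o(1)}\lambda^{2Ls}\chi^{-(4L+10)}\ge n\lambda^{(2L-1)s}.$$

*Step 4: partners.* For each pair in $\mathcal P$, take one of its live walks. Extend each end along the path of a dead edge until the first dead vertex is met. This gives a walk through good hyperedges, of length at most $(2L+2)s\le r$, whose only dead vertices are its two ends. If the ends differ, the earlier one is an $r$-partner of the later one.

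Each ordered pair of ends comes from at most $D_+^2$ members of $\mathcal P$. Only $O(n)$ pairs have equal ends or an end that is not acyclic. We are left with $n^{1-o(1)}\lambda^{(2L-3)s}\ge n\lambda^{(1-\epsilon)r}$ pairs. □

### 3.3 Approximate Models for Sampling Distributions

**The Factorized Distribution Algorithm (FDA)**

We allow a much larger class than factorizations over tree decompositions.

A *sum-product circuit* is an acyclic circuit with inputs $x_i$ and $1-x_i$. The *scope* of a gate is the set of variables below it. A sum gate forms a nonnegative linear combination of gates with the same scope. A product gate multiplies two gates with disjoint scopes. The output has scope $V$, and the size is the number of wires.

A *tree tensor network* is a tree of maximum degree three whose leaves are the variables. Each edge carries an index with a finite range. Each node carries a complex array indexed by its incident edges and, at a leaf, also by the value of the variable. Multiplying the arrays and summing over the edge indices gives a function $T(x)$. The size is the total number of array entries.

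**Definition 3.4.** *A* factorized model *is a probability distribution that is computed by a sum-product circuit, or equals $T$ or $|T|^2$ for a tree tensor network, or is a mixture of such distributions. The size of a mixture is the sum of the sizes of its components.*

Variable elimination turns a factorization over any tree decomposition of width $\omega$ into a circuit of size $O(n2^\omega)$ (see Darwiche, 2003). The decomposition need not be related to the interaction graph. Hidden variables can also be summed out within the circuit.

The *rank* of a distribution across a partition $(A,B)$ is the rank of the matrix of its values, with rows $x_A$ and columns $x_B$. The next lemma is the usual decomposition of multilinear circuits (Raz and Yehudayoff, 2011; Martens and Medabalimi, 2014), with balance measured on a subset.

**Lemma 3.5.** *Let $X\subseteq V$ with $|X|>3$. A factorized model of size $S$ is a mixture of distributions $Q_t$ such that $Q_t$ has rank $r_t$ across some $X$-balanced partition and $\sum_tr_t\le S^2$.*

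*Proof.* In a circuit, call a gate balanced if its scope contains between one third and two thirds of $X$. We claim that a gate whose scope contains more than two thirds of $X$ computes a function $\sum_g g\,h_g$. Here $g$ runs over the balanced gates below it, and $h_g\ge0$ depends only on the rest of its scope.

The claim follows by induction. It is preserved by sums. At a product gate, the child with the larger share of $X$ is either balanced or covered by the induction hypothesis. Normalizing the terms at the output gives a mixture of at most $S$ distributions of rank one.

In a tree tensor network, start at a leaf and always move into the branch with the larger share of $X$. We reach an edge that defines an $X$-balanced partition. Across this partition, $T$ has rank at most $S$ and $|T|^2$ has rank at most $S^2$. For mixtures, add the bounds. □

**Bayesian network-based algorithm (BNA)**

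A Bayesian network $Q$ on $V$ consists of an ordering, a set $Pa(i)$ of earlier vertices for each $i$, and tables $q_i(x)=Q(x_i=1\mid x_{Pa(i)})$. There are no hidden variables. Approximate FDA factorizations that drop the running intersection property belong to this class. The *in-degree* is $d=\max_i|Pa(i)|$, and the tables take space between $2^d$ and $n2^d$.

Given an ordering, let $p_i(x)$ be the probability under $P$ that $x_i=1$, conditional on the earlier variables. Let $p_i^{(s)}(x)$ be the probability that $x_i=1$ under two conditions: the earlier variables at distance less than $s$ from $i$ take their values in $x$, and all variables at distance at least $s$ equal $0$.

## 4 Space Complexity of EDAs with Approximate Models

We begin below the threshold, where known results give the answer.

**Theorem 4.1.** *If $\lambda<1$, then whp $P$ has an exact factorization of size $O(n)$.*

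*Proof.* Whp every component has at most one cycle (Karoński and Łuczak, 2002). Deleting a vertex of that cycle leaves treewidth at most $k-1$, so the interaction graph has treewidth at most $k$. The distribution $P$ factorizes over every tree decomposition of this graph (Mühlenbein et al., 1999). □

Above the threshold, a small factorized model misses almost all of $P$.

**Theorem 4.2.** *Let $k\ge2$, $\lambda>1$ and $\beta>0$. There is $\delta>0$ such that whp every factorized model $Q$ of size at most $e^{\delta n}$ satisfies*

$$\operatorname{ov}(P,Q)\le e^{-\delta n}.$$

*Proof.* Take $X,\tau,\Delta$ from Lemma 3.2, and fix an $X$-balanced partition $(A,B)$. Among the good hyperedges meeting both sides, discard the $o(n)$ that share two vertices with another hyperedge. From the rest, greedily choose $e_1,\dots,e_M$ so that no hyperedge meets two of them. Each choice excludes at most $k^2\Delta^2$ good hyperedges, so $M\ge cn$ for a constant $c>0$ independent of the partition. Pick $a_t\in e_t\cap A$ and $b_t\in e_t\cap B$.

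Condition on the values $z$ of all variables outside these pairs. Under $P$, the $M$ pairs become independent. The $2\times2$ probability matrix of each pair has entries at least $e^{-2\beta\Delta}/4$. Its log cross ratio has absolute value at least $\beta\tau$, because only $e_t$ contains both $a_t$ and $b_t$.

The entrywise square root of this matrix has Frobenius norm one and rank two. By compactness, its spectral norm is at most some $\sigma=\sigma(\beta,\tau,\Delta)<1$. The matrix $\sqrt{P(\cdot\mid z)}$ is the tensor product of these square roots, so its spectral norm is at most $\sigma^M$.

Let $Q'$ be any distribution under which $x_A$ and $x_B$ are independent. Then $\sqrt{Q'(\cdot\mid z)}$ is an outer product of two unit vectors. Therefore

$$\sum_x\sqrt{P(x)Q'(x)}\le\sigma^M\sum_z\sqrt{P(z)Q'(z)}\le\sigma^{cn}. \tag{4}$$

Now let $Q_0$ have rank $r_0$ across $(A,B)$, and take $Q'$ to be the product of its marginals on $A$ and $B$. On the support of $Q'$, the matrix $Q_0/\sqrt{Q'}$ has rank $r_0$. By Cauchy–Schwarz its spectral norm is at most one, which is the usual bound on maximal correlation. Hence $\sum_xQ_0^2/Q'\le r_0$. Hölder's inequality and (4) give

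$$\operatorname{ov}(P,Q_0)\le\sum_xP^{1/3}Q_0^{2/3}\le\Big(\sum_x\sqrt{PQ'}\Big)^{2/3}\Big(\sum_x\frac{Q_0^2}{Q'}\Big)^{1/3}\le r_0\,\sigma^{2cn/3}.$$

Finally, decompose a model $Q$ of size $S$ by Lemma 3.5. Since $Q\le\sum_tQ_t$, we obtain

$$\operatorname{ov}(P,Q)\le\sum_t\operatorname{ov}(P,Q_t)\le S^2\sigma^{2cn/3}.$$

Take $\delta=(2c/9)\ln(1/\sigma)$. □

Both exponential scales are optimal up to the value of $\delta$. A full table has size $2^{O(n)}$, and the uniform distribution already has overlap at least $e^{-\beta m}$ with $P$.

The exact space complexities $F_f$ and $B_f$ of Gao and Culberson both equal $2^{\omega(f)}$, where $\omega(f)$ is the treewidth of the interaction graph. Their two theorems thus extend to the optimal density. For $k=2$ this consequence is due to Lee et al. (2012).

**Corollary 4.1.** *If $\liminf m/n>1/(k(k-1))$, then for any distribution of fitness values, whp $F_f=B_f=2^{\Omega(n)}$.*

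*Proof.* Treewidth does not depend on the fitness values and is monotone under adding hyperedges. So we may take $\nu$ uniform and $\lambda>1$ fixed. Apply Theorem 4.2 to the exact factorization, which has size $O(n2^{\omega(f)})$. □

We turn to Bayesian networks. Put $\theta=1-e^{-\beta}$. Given an ordering, let $N_s(i)$ count the paths of length $s$ from $i$ whose interior vertices are later than $i$. The following lemma is a hyperedge version of disagreement percolation (van den Berg and Maes, 1994).

**Lemma 4.1.** *For all $x$ and $s\ge1$, we have $|p_i(x)-p_i^{(s)}(x)|\le\theta^sN_s(i)$.*

*Proof.* Let $F$ be the set of vertices at distance at least $s$ from $i$. Let $U$ consist of $F$ and the vertices earlier than $i$, and call the other vertices *free*. By averaging, it suffices to compare the laws of $x_i$ under two assignments to $U$ that agree outside $F$.

Suppose a distribution $\mu$ is a normalized product of nonnegative factors, one of which is $e^{\beta f_e}$. Let $\mu^{-e}$ be the distribution with that factor removed. The factor lies in $[1,e^\beta]$, so $\mu\ge e^{-\beta}\mu^{-e}$. Thus

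$$\mu=(1-\theta)\mu^{-e}+\theta\mu',$$

where $\mu'$ is obtained by replacing the factor of $e$ with another nonnegative factor on the same variables.

Declare each hyperedge *open* independently with probability $\theta$. Repeatedly process a new hyperedge that meets $F$ or shares a free vertex with a processed open hyperedge. In both conditional distributions, replace its factor as above if it is open, and remove the factor otherwise. Each step preserves both distributions in expectation.

At the end, consider the free variables that lie in no processed open hyperedge. They are independent of the other free variables and are governed by the same factors in both distributions. So the two laws of $x_i$ agree unless an open path with free interior joins $i$ to $F$. The first $s$ steps of such a path are counted by $N_s(i)$, and a union bound completes the proof. □

Keeping only nearby predecessors as parents, as in the approximation of Vecchia (1988), now gives an upper bound.

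**Theorem 4.3.** *Let $\lambda>1$, $\lambda\theta<1$ and $\epsilon>0$, and put*

$$\gamma_+=\frac{\ln\lambda}{2\ln(1/(\lambda\theta))}.$$

*Whp, for every ordering, there is a Bayesian network $Q$ of in-degree at most $n^{(1+\epsilon)\gamma_++o(1)}$ with $\operatorname{ov}(P,Q)=1-o(1)$.*

*Proof.* Let $s=\lceil(1+\epsilon)\ln n/(2\ln(1/(\lambda\theta)))\rceil$ and $q_i=p_i^{(s)}$. By Lemma 3.1(c), both the in-degree and $N_s(i)$ are at most $\lambda^sn^{o(1)}$. Also, $q_i(1-q_i)\ge e^{-\beta\deg i}/4=n^{-o(1)}$. The chain rule and Lemma 4.1 give

$$\mathrm{KL}(P\|Q)\le\sum_iE_P\frac{(p_i-q_i)^2}{q_i(1-q_i)}\le n^{1+o(1)}(\lambda\theta)^{2s}\le n^{-\epsilon+o(1)}.$$

Apply Pinsker's inequality. □

The space used is subexponential when $\lambda^3\theta^2<1$. This holds at every density for small $\beta$, and at $\beta=1$ for $1<\lambda\le1.35$. So Theorem 4.2 cannot be extended to Bayesian networks.

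Two more lemmas are needed for the lower bounds. The first says that a variable at the end of a short path has a definite effect on a conditional probability.

**Lemma 4.2.** *Let $i=v_0,e_1,\dots,e_\ell,v_\ell=j$ be a path with $\ell<R$. Suppose that $j$ is earlier than $i$, the interior vertices are later than $i$, and no $e_t$ lies on a cycle of the $R$-neighborhood of $i$. Fix all coordinates of $x$ other than $x_j$. There are numbers $J_1,\dots,J_\ell$ such that switching $x_j$ from $0$ to $1$ changes $p_i^{(R)}$ by an amount with the sign of $\prod_tJ_t$ and absolute value at least*

$$\prod_{t=1}^\ell\tfrac14|J_t|\,e^{-\beta\deg v_{t-1}}. \tag{5}$$

*If $k=2$, then $J_t=\beta\,\partial_{v_{t-1}v_t}f_{e_t}$. For any $k$, if $e_t$ is good and $\beta$ is small in terms of $k,\tau,\Delta$, then $|J_t|\ge\beta\tau/2$, and the sign of $J_t$ depends on $x$ only through the side vertices in $e_t$.*

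*Proof.* Only the factors in the $R$-neighborhood affect $p_i^{(R)}$. Removing $e_t$ splits this neighborhood into $k$ parts, one for each vertex of $e_t$. For a side vertex $v\in e_t$, let $u_v=x_v$ if $v$ is earlier than $i$. Otherwise, let $u_v$ be the conditional probability of $x_v=1$ in its own part. With $Z$ having independent Bernoulli coordinates of means $u$, define

$$T_t(y,y')=E\,e^{\beta f_{e_t}(y,y',Z)},\qquad J_t=\ln\frac{T_t(0,0)T_t(1,1)}{T_t(0,1)T_t(1,0)}.$$

Let $h_t$ be the log-odds of $x_{v_t}$ in its part after $e_t$ is removed, and let $h_0$ be the log-odds of $p_i^{(R)}$. Then $h_{t-1}=b_t+g_t(h_t)$, where $b_t$ and $T_t$ do not depend on $x_j$, and

$$g_t(h)=\ln\frac{T_t(1,1)e^h+T_t(1,0)}{T_t(0,1)e^h+T_t(0,0)}.$$

The switch moves $h_\ell$ from $-\infty$ to $+\infty$, so it changes $h_{\ell-1}$ by $J_\ell$.

Write $\Lambda(h)=1/(1+e^{-h})$. For $1\le t<\ell$ we have $|h_t|\le\beta(\deg v_t-1)$. On this range,

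$$g_t'(h)=\Lambda\Big(h+\ln\frac{T_t(1,1)}{T_t(1,0)}\Big)-\Lambda\Big(h+\ln\frac{T_t(0,1)}{T_t(0,0)}\Big)=J_t\Lambda'(h^*)$$

for some $|h^*|\le\beta\deg v_t$. Also $p_i^{(R)}=\Lambda(h_0)$ with $|h_0|\le\beta\deg i$. Since $\Lambda'(h)\ge e^{-|h|}/4$, the claims about the sign and (5) follow.

The formula for $k=2$ is immediate. If $e_t$ is good, each later side vertex has log-odds at most $\beta\Delta$ in absolute value, so $|u_v-\frac12|\le\beta\Delta/4$. Let $u^\circ$ be $u$ with these coordinates replaced by $\frac12$. Expanding the logarithms gives

$$J_t=\beta\,\partial_{v_{t-1}v_t}f_{e_t}(u^\circ)+O_{k,\Delta}(\beta^2),$$

which proves the last assertion. □

**Definition 4.1.** *A vertex $i$ is $(\eta,M)$-hard for a Bayesian network if there is a set $I$ of at least $M$ pairwise nonadjacent earlier non-parents of $i$ with the following property. Once the variables outside $I$ are fixed, each $j\in I$ has a preferred value, and switching $x_j$ to that value raises $p_i$ by at least $\eta$, whatever the values on the rest of $I$.*

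The second lemma combines the antichain argument of Erdős (1945) with the standard product bound for Hellinger affinities.

**Lemma 4.3.** *Suppose the maximum degree is $o(\ln n)$ and $N$ vertices are $(\eta,M)$-hard for $Q$. Then*

$$\operatorname{ov}(P,Q)\le n^{o(1)}M^{-1/2}+e^{-N\eta^2/16}.$$

*Proof.* Fix a hard vertex $i$ and condition on the variables outside $I$. Then $q_i$ is constant. The assignments to $I$ with $|p_i-q_i|<\eta/2$ form an antichain in the order given by the preferred values.

Under $P$, the variables in $I$ are conditionally independent, and each takes either value with probability at least $\alpha=n^{-o(1)}$. So each can be generated by using a fair coin with probability $2\alpha$ and another coin otherwise. By Sperner's theorem, an antichain has probability at most $(1+t)^{-1/2}$ under $t$ fair coins. Therefore

$$P\{|p_i-q_i|<\eta/2\}\le E\,(1+\operatorname{Bin}(M,2\alpha))^{-1/2}\le(2\alpha M)^{-1/2}.$$

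Put $H(x)=\sum_i(p_i(x)-q_i(x))^2$. If $H<N\eta^2/8$, then at least half of the hard vertices have $|p_i-q_i|<\eta/2$. By Markov's inequality, $P\{H<N\eta^2/8\}\le2(2\alpha M)^{-1/2}$.

For $p,q\in[0,1]$ we have

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2}.$$

Summing out the variables in reverse order gives $\sum_x\sqrt{P(x)Q(x)}\,e^{H(x)/2}\le1$. Hence the points with $H\ge N\eta^2/8$ contribute at most $e^{-N\eta^2/16}$ to the overlap. □

We can now match Theorem 4.3 under weak selection.

**Theorem 4.4.** *Let $k\ge2$, $\lambda>1$ and $0<\epsilon<1/3$. There is $\beta_0>0$ such that, for each fixed $\beta\in(0,\beta_0)$, whp every Bayesian network $Q$ of in-degree at most*

$$n^{(1-3\epsilon)\ln\lambda/(2\ln(1/\beta))}$$

*satisfies $\operatorname{ov}(P,Q)\le n^{-\Omega(1)}$.*

*Proof.* Take $\tau,\Delta,a_0$ from Lemma 3.4. They do not depend on $\beta$. Put

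$$a=\frac{1-\epsilon}{2\ln(1/\beta)},\qquad r=\lfloor a\ln n\rfloor.$$

For small $\beta$ we have $a<\min\{a_0,\rho\}$. For large $n$, the in-degree of $Q$ is at most $\lambda^{(1-2\epsilon)r}$.

Apply Lemma 3.4 to the ordering of $Q$. Vertices with fewer than $\lambda^{(1-\epsilon)r}/2$ partners account for at most half of the pairs. No vertex has more than $\lambda^rn^{o(1)}$ partners. So at least $N=n\lambda^{-r}$ acyclic vertices have $\lambda^{(1-\epsilon)r}/2$ or more partners.

Let $i$ be one of them. Discard the parents from its set of partners, keep those at the most common distance $\ell$, and pass to a pairwise nonadjacent subset $I$. This loses a factor $O(\ln^2n)$, so $|I|\ge n^{\Omega(1)}$. No member of $I$ is a side vertex on the path to another member $j$, because such a side vertex is at distance less than $\ell$ from $i$ or is adjacent to $j$.

Fix the variables outside $I$. For small $\beta$, Lemma 4.2 shows that switching $x_j$, for $j\in I$, changes $p_i^{(R)}$ in a fixed direction by at least $(\beta\tau/16)^r$. Put $\eta=\frac12(\beta\tau/16)^r$. For small $\beta$,

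$$N\eta^2\ge\tfrac14\,n^{1-a(2\ln(1/\beta)+\ln(256\lambda/\tau^2))}\ge\tfrac14\,n^{\epsilon/2}.$$

In particular, $\eta\ge n^{-1/2}/2$. Lemmas 4.1 and 3.1(c) give $|p_i-p_i^{(R)}|\le(\lambda\theta)^Rn^{o(1)}\le1/n$, again for small $\beta$. So each of the $N$ vertices is $(\eta,n^{\Omega(1)})$-hard, and Lemma 4.3 applies. □

Since $\theta\sim\beta$ as $\beta\to0$, Theorems 4.3 and 4.4 combine as follows.

**Corollary 4.2.** *Let $\lambda>1$ and $\epsilon>0$. Let $S$ be the least table space of a Bayesian network whose overlap with $P$ is at least a fixed constant in $(0,1)$. For every sufficiently small fixed $\beta>0$, whp*

$$(1-\epsilon)\frac{\ln\lambda}{2\ln(1/\beta)}\le\frac{\ln\ln S}{\ln n}\le(1+\epsilon)\frac{\ln\lambda}{2\ln(1/\beta)}.$$

When $\lambda\theta\ge1$, the truncation estimate in the proof of Theorem 4.4 is no longer available. For $k=2$ we avoid this difficulty by finding a final segment of the ordering in which balls grow exponentially, but slowly.

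**Theorem 4.5.** *Let $k=2$, $\lambda>1$ and $\beta>0$, and let $\nu$ have a bounded density. There is $\gamma>0$ such that whp every Bayesian network $Q$ of in-degree at most $n^\gamma$ satisfies $\operatorname{ov}(P,Q)\le n^{-\Omega(1)}$.*

*Proof.* Choose $\epsilon>0$ so small that, with $\zeta=\epsilon/(2\rho)$,

$$3\epsilon<\min\{\tfrac12,\rho\ln(1/\theta)\},\qquad e^{4\zeta}\le1+\kappa/2,$$

and whp some ball of radius $R$ has at least $n^\epsilon$ vertices. Lemma 3.3 permits the last requirement. Let $r=\lfloor a\ln n\rfloor$, where $a>0$ is small enough that $2r+2<R$, that $\lambda^r\le n^{\epsilon/20}$, and that Step 1 holds.

*Step 1: weak paths are scarce.* For $k=2$, the product (5) depends only on the directed path. Call it the *strength* of the path, and call the path *weak* if its strength is below $n^{-\epsilon/10}$. Put $K=\lceil50/\epsilon\rceil$. We show that whp no ball of radius $r+1$ contains $K$ vertex-disjoint weak paths of length at most $2r+2$.

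Such paths extend to a tree with $b\le4Kr$ edges. Below, $C$ denotes constants depending only on $\lambda,\beta,\nu$. There are at most $C^{Kr}$ shapes for the tree with its marked paths, and each has at most $nC^b$ expected copies.

Condition on one copy, with vertex set $A$. The numbers $J_t$ on its edges are independent of each other and of the graph. They have bounded densities, so $E|J_t|^{-1/2}\le C$. Moreover,

$$E\exp\Big(\frac\beta2\sum_{v\in A}\deg v\Big)\le e^{\beta b}\big(1+2|A|e^\beta/n\big)^m\le C^b.$$

So the product of the $K$ strengths, raised to the power $-1/2$, has expectation at most $C^b$. By Markov's inequality, the probability in question is at most $n(C^rn^{-\epsilon/20})^K$. This is $o(1)$ once $C^r\le n^{\epsilon/40}$.

*Step 2: a segment of slow growth.* Fix $Q$. Let $G_t$ be the interaction graph with the first $t$ vertices of the ordering deleted. Take the largest $t$ for which $G_t$ has a ball of radius $R$ with at least $n^\epsilon$ vertices, and let $v$ be its center.

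The graphs $G_t$ and $G_{t+1}$ differ by one vertex, of degree $o(\ln n)$. So every ball of radius $R$ in $G_t$ has at most $n^{\epsilon+o(1)}$ vertices. By Lemma 3.1(a,b), $N_R(i)\le n^{\epsilon+o(1)}$ for every $i$ in $G_t$. Lemma 4.1 now gives

$$|p_i-p_i^{(R)}|\le n^{-\epsilon}\qquad\text{for all }i\text{ in }G_t. \tag{6}$$

Let $B_s$ be the ball of radius $s$ around $v$ in $G_t$. Then $|B_{2R}|\le n^{2\epsilon+o(1)}$. Choose $s\in\{0,\dots,2R\}$ to maximize

$$\ln|B_s|-\zeta s-3\zeta\max\{s-R,0\}.$$

The value at $R$ is at least $(\epsilon/2)\ln n$, and the value at $2R$ is negative. Hence $|B_s|\ge n^{\epsilon/2}$ and $r<s<2R$. By maximality,

$$|B_{s+1}|\le e^{4\zeta}|B_s|,\qquad|B_{s-r}|\le e^{-\zeta r}|B_s|. \tag{7}$$

By Lemma 3.1(b,f), $B_s$ has at least $\kappa|B_s|$ outside neighbors in the whole graph. By (7), at most $\kappa|B_s|/2$ of them lie in $G_t$. Call the others *pins*. There are at least $\kappa|B_s|/2$ pins, and each is earlier than every vertex of $G_t$.

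*Step 3: hard vertices.* In a breadth-first tree of $B_s$, delete the edges within $B_{s-r}$. Attach each pin as a leaf to one neighbor in $B_s$. This gives $|B_{s-r}|$ disjoint trees of height at most $r+1$, each with at most $n^{\epsilon/10}$ vertices. By (7), the trees with fewer than $\kappa e^{\zeta r}/4$ pins hold at most $\kappa|B_s|/4$ pins in total. So at least $N=n^{\epsilon/3}$ trees have $\kappa e^{\zeta r}/4$ or more pins.

In each of these trees, delete the vertices of a maximal family of vertex-disjoint weak paths. Also delete the vertices of the cycle in the $4R$-neighborhood of $v$, if there is one. By Step 1, this removes $O(\ln n)$ vertices and leaves $O(\ln^2n)$ components. One component has at least $n^{\zeta a-o(1)}$ pins. Let $i$ be its earliest vertex that is not a pin.

The paths from $i$ to these pins within the component are not weak. They satisfy the hypotheses of Lemma 4.2, since the $R$-neighborhood of $i$ lies in the $4R$-neighborhood of $v$.

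Take $\gamma=\zeta a/2$. After discarding the parents of $i$ and passing to a pairwise nonadjacent subset, $n^{\Omega(1)}$ pins remain. By Lemma 4.2 and (6), $i$ is $(\eta,n^{\Omega(1)})$-hard with $\eta=n^{-\epsilon/10}/2$. Different trees give different vertices $i$, and $N\eta^2=n^{2\epsilon/15}/4$. Lemma 4.3 completes the proof. □

## 5 Conclusions

For random additive functions, the space needed by factorized models changes from linear to exponential at $m/n=1/(k(k-1))$. Above this density the exponential bound survives mixtures, tensor representations, and errors exponentially close to one.

Approximation does help Bayesian networks. Their exact size is governed by treewidth, while their approximate size under weak selection is governed by the earlier vertices reachable along paths of logarithmic length. That size is still superpolynomial, so a BNA with explicit tables cannot follow Boltzmann selection through small values of $\beta$ in polynomial space. All these bounds concern the representation of $P$. They do not prevent an algorithm with an inaccurate model from finding good solutions.

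We have not proved a lower bound for approximate Bayesian networks when $k\ge3$ and $\beta$ is large. The difficulty is that side vertices may then cancel the couplings $J_t$ of Lemma 4.2. We also do not know the exact exponent at a fixed $\beta$, or whether some densities and selection strengths force approximate Bayesian networks to have size $2^{\Omega(n)}$.

## References

Behrisch, M., Coja-Oghlan, A., and Kang, M. (2014). Local limit theorems for the giant component of random hypergraphs. *Combinatorics, Probability and Computing*, 23:331–366.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50:280–305.

de Colnet, A., Laarman, A., and Lee, J. H. (2026). The compilability thresholds of 2-CNF to OBDD. arXiv:2603.15463.

Do, T. A., Erde, J., and Kang, M. (2022). A note on the width of sparse random graphs. arXiv:2202.06087.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902.

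Fountoulakis, N. and Reed, B. (2008). The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Structures and Algorithms*, 33:68–86.

Gao, Y. (2012). Treewidth of Erdős–Rényi random graphs, random intersection graphs, and scale-free random graphs. *Discrete Applied Mathematics*, 160:566–578.

Gao, Y. and Culberson, J. (2005). Space complexity of estimation of distribution algorithms. *Evolutionary Computation*, 13:125–143.

Grohe, M., Kreutzer, S., Rabinovich, R., Siebertz, S., and Stavropoulos, K. (2018). Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics*, 32:2467–2481.

Karoński, M. and Łuczak, T. (2002). The phase transition in a random hypergraph. *Journal of Computational and Applied Mathematics*, 142:125–135.

Krivelevich, M. (2018). Finding and using expanders in locally sparse graphs. *SIAM Journal on Discrete Mathematics*, 32:611–623.

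Larrañaga, P. and Lozano, J. A. (2001). *Estimation of Distribution Algorithms: A New Tool for Evolutionary Computation*. Kluwer.

Le, A. T. (2026). Continuous noisy-loop models. arXiv:2611.24213.

Lee, C., Lee, J., and Oum, S. (2012). Rank-width of random graphs. *Journal of Graph Theory*, 70:339–347.

Leland, J. and Choi, Y. (2025). On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.

Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.

Mühlenbein, H., Mahnig, T., and Ochoa-Rodríguez, A. (1999). Schemata, distributions and graphical models in evolutionary optimization. *Journal of Heuristics*, 5:215–247.

Perarnau, G. and Serra, O. (2014). On the tree-depth of random graphs. *Discrete Applied Mathematics*, 168:119–126.

Raz, R. and Yehudayoff, A. (2011). Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences*, 77:167–190.

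van den Berg, J. and Maes, C. (1994). Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22:749–763.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society, Series B*, 50:297–312.
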